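\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Platooning through a Speed Drop: A Short Proof of the
Arefizadeh--Talebpour--Zelenko Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle in a platoon has to follow the speed limit and keep its distance from the vehicle ahead, and it has a single input for both tasks. Arefizadeh, Talebpour, and Zelenko proposed a feedback that always corrects the larger of the two errors. They considered velocity profiles with Lipschitz constant $M<1/T$, where $T$ is the time headway. Their theorem states that the curve on which all errors vanish is globally asymptotically stable, that vehicles starting near it do not collide if the profile has a positive lower bound, and that the inputs are bounded if the profile is bounded. We give a short, self-contained proof of all three statements, with the same non-collision threshold. The decay of the largest error follows from one differentiation, with no study of switching times. The comparison between errors and distance follows by reconstructing the platoon from its last vehicle, which also makes the condition $M<1/T$ unnecessary. Like the original, the proof concerns trajectories that satisfy the closed-loop equations (almost everywhere suffices), for as long as they exist. Two examples show that their existence cannot be added to the conclusion and that the stability statement does not extend to Filippov solutions.
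\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{peed} limits vary along a road, and a platoon of automated vehicles must pass through these variations without losing its spacing. Each vehicle therefore has two objectives. Its velocity should match a profile prescribed as a function of location, and its gap to the preceding vehicle should match a spacing policy. Only its acceleration is available to meet them.

The constant time headway policy \cite{IC} and the notion of string stability \cite{SH} are classical tools for the spacing objective. For profiles that depend on location, Besselink and Johansson \cite{BJ} developed a delay-based policy, and obstructions to constant spacing were studied in \cite{AHTS}. Arefizadeh, Talebpour, and Zelenko \cite{ATZ} kept the constant time headway and let each vehicle act on whichever of its two errors is larger. Their main result \cite[Theorem 1]{ATZ} gives convergence to a target curve, an explicit non-collision condition, and bounded inputs. Later safety results, such as \cite{BR,TSB}, concern other controllers, and we know of no proof of this theorem besides the original one.

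The contribution of this paper is a simpler proof. It applies to every Lipschitz profile and to every classical or Carath\'eodory trajectory of the closed loop, on its interval of existence. It uses only the Cauchy--Schwarz inequality and elementary properties of Lipschitz and absolutely continuous functions.

Section \ref{sec:motivation} explains which steps of the original argument are removed and which ideas are borrowed. Section \ref{sec:statement} describes the model and states the theorem, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:discussion} examines the notion of trajectory, and Section \ref{sec:conclusion} concludes.

\section{Motivation}
\label{sec:motivation}

The plan of \cite{ATZ} is to show that the largest error decays and then to compare it with the distance to the target curve. We keep this plan, as well as the final estimates of the gaps and the inputs. The technical work in \cite{ATZ} lies in three steps, and each of them can be avoided.

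The first step divides the time axis into the interior, the boundary, and the complement of the set where a vehicle's two errors have equal size. The error equation is solved on connected components, and the constants are matched by continuity. This matching needs further justification if the boundary is, for instance, a Cantor set. We use instead the fact that a maximum has the same derivative as any function attaining it, whenever both derivatives exist. Ties then need no separate treatment. This fact is classical. It is an elementary case of Danskin's theorem \cite{Danskin} and is also known as Hamilton's trick \cite{Hamilton}.

The second step compares the platoon with an ideal platoon whose \emph{first} vehicle is at the same location. Each follower's position is then given by an implicit equation. This leads to coupled recursive inequalities, to sums of powers of $(1-TM)^{-1}$, and to the hypothesis $M<1/T$. If the \emph{last} vehicle is held fixed instead, every position is given by an explicit Lipschitz formula, and no inequalities have to be solved. It is already noted in \cite{ATZ} that the last position parametrizes the target curve. We extend this parametrization to the entire state space by taking the errors as the remaining coordinates. The use of errors as coordinates is standard in feedback linearization \cite{Isidori,BJ}.

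The third step finds a nearest point of the target curve by compactness and estimates the errors from it. No such point is needed, because the errors are Lipschitz functions that vanish on the curve. Their Euclidean Lipschitz constants also give the strict inequality required when the initial state lies exactly at the non-collision threshold.

\section{Problem Statement and Main Results}
\label{sec:statement}

Fix a time headway $T>0$ and a Lipschitz velocity profile $v_d:\mathbb R\to\mathbb R$ with Lipschitz constant $M$. The positions $x_i$ and velocities $y_i$ of the $n$ vehicles obey
\begin{equation}
\label{plant}
\dot x_i=y_i,\qquad \dot y_i=u_i,\qquad i=1,\ldots,n.
\end{equation}
The state $Q=(x_1,\ldots,x_n,y_1,\ldots,y_n)$ lies in $\mathcal X=\mathbb R^{2n}$, which carries the Euclidean distance. The velocity and spacing errors are
\begin{equation}
\label{errors}
\varepsilon_{i1}=y_i-v_d(x_i)\quad(1\le i\le n),\qquad
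\varepsilon_{i2}=x_{i-1}-x_i-Ty_i\quad(2\le i\le n).
\end{equation}
Let $\varepsilon(Q)\in\mathbb R^{2n-1}$ be the vector of these errors, and let $\mathcal E(Q)$ be the largest of their absolute values. Vehicle $1$ has no predecessor in the state space, so we put $\varepsilon_{12}=0$. The remark at the end of Section \ref{sec:proof} covers an external predecessor.

\begin{defn}
The \emph{target curve} is $\Gamma^*=\{Q\in\mathcal X:\varepsilon(Q)=0\}$.
\end{defn}

In this notation, the feedback of \cite{ATZ} reads
\begin{equation}
\label{feedback}
u_i=\begin{cases}
y_i\,v_d'(x_i)-\varepsilon_{i1}
 &\text{if } |\varepsilon_{i1}|\ge|\varepsilon_{i2}|,\\[2pt]
\frac1T\,(\varepsilon_{i2}+y_{i-1}-y_i)
 &\text{if } |\varepsilon_{i1}|<|\varepsilon_{i2}|.
\end{cases}
\end{equation}
Where $v_d$ is not differentiable, $v_d'$ may be given any value in $[-M,M]$, such as a one-sided derivative. We call $\varepsilon_{i1}$ the \emph{active} error of vehicle $i$ in the first case, and $\varepsilon_{i2}$ in the second.

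\begin{defn}
\label{def:trajectory}
A \emph{trajectory} is a locally absolutely continuous curve $Q:I\to\mathcal X$, on a nondegenerate interval $I$ with least element $t_0$, that satisfies \eqref{plant} and \eqref{feedback} almost everywhere.
\end{defn}

These are the Carath\'eodory solutions \cite{Cortes}. They include all classical and piecewise continuously differentiable solutions, and they may switch infinitely often.

\begin{defn}
\label{def:stable}
The curve $\Gamma^*$ is \emph{stable} if for each $r>0$ there is $\delta>0$ such that every trajectory starting within $\delta$ of $\Gamma^*$ stays within $r$ of it. It is \emph{globally asymptotically stable} if, in addition, $\dist(Q(t),\Gamma^*)\to0$ along every trajectory defined on $[t_0,\infty)$.
\end{defn}

The following statement contains \cite[Theorem 1]{ATZ}, where $M<1/T$ is also assumed.

\begin{thm}
\label{main}
Let $v_d$ be Lipschitz with any constant $M$, and let $Q:I\to\mathcal X$ be a trajectory.
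\begin{enumerate}
\item There is a constant $K$, depending only on $n$, $T$, and $M$, such that
\begin{equation}
\label{exp}
\dist(Q(t),\Gamma^*)\le K e^{-(t-t_0)}\dist(Q(t_0),\Gamma^*),\qquad t\in I.
\end{equation}
In particular, $\Gamma^*$ is globally asymptotically stable.

\item (non-collision) If $m:=\inf v_d>0$ and
\begin{equation}
\label{threshold}
\dist(Q(t_0),\Gamma^*)\le\frac{Tm}{\max\{2+T,1+M\}\,(1+T)},
\end{equation}
then $x_{i-1}(t)-x_i(t)>0$ for all $t\in I$ and $2\le i\le n$.

\item If $v_d$ is bounded, then the inputs \eqref{feedback} are bounded on $I$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{main}}
\label{sec:proof}

Write $\mathcal E(t)=\mathcal E(Q(t))$ and $\mathcal E_0=\mathcal E(t_0)$. All three items use \eqref{errors} in the form
\begin{equation}
\label{inverse}
y_i=v_d(x_i)+\varepsilon_{i1},\qquad x_{i-1}=x_i+Ty_i+\varepsilon_{i2}.
\end{equation}

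\subsection{Proof of item 1)}

\begin{lem}
\label{decay}
$\mathcal E(t)=\mathcal E_0\,e^{-(t-t_0)}$ for all $t\in I$.
\end{lem}

\begin{proof}
The errors and $\mathcal E$ are Lipschitz in the state, hence locally absolutely continuous in time. At almost every interior time $s$ they are all differentiable and \eqref{plant} holds. At such a time,\footnote{The chain rule is valid here even though $v_d$ is only Lipschitz. The function $x_i$ is $C^1$, and $v_d\circ x_i=y_i-\varepsilon_{i1}$ is differentiable at $s$. If $y_i(s)=0$, its derivative is $0$ by the Lipschitz bound. Otherwise $x_i$ has a $C^1$ local inverse, so $v_d$ is differentiable at $x_i(s)$.}
\[
\dot\varepsilon_{i1}=u_i-y_i\,v_d'(x_i),\qquad
\dot\varepsilon_{i2}=y_{i-1}-y_i-Tu_i\quad(i\ge2),
\]
so by \eqref{feedback} every error $\xi$ that is active at $s$ satisfies $\dot\xi(s)=-\xi(s)$. Each vehicle's active error is its larger one, so we can choose such a $\xi$ with $|\xi(s)|=\mathcal E(s)$. The nonnegative function $\mathcal E^2-\xi^2$ then has a minimum at $s$, and therefore
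\[
\frac{d}{dt}\mathcal E^2=2\xi\dot\xi=-2\mathcal E^2\quad\text{at } t=s.
\]
Thus the locally absolutely continuous function $e^{2t}\mathcal E(t)^2$ has derivative zero almost everywhere, and so it is constant.
\end{proof}

\begin{lem}
\label{compare}
Let $L=\max\{\sqrt{2+T^2},\sqrt{1+M^2}\}$. There is $C=C(n,T,M)$ such that
\[
\mathcal E(Q)\le L\dist(Q,\Gamma^*)
\quad\text{and}\quad
\dist(Q,\Gamma^*)\le C\,\mathcal E(Q)
\qquad\text{for all } Q\in\mathcal X.
\]
\end{lem}

\begin{proof}
Each error in \eqref{errors} vanishes on $\Gamma^*$ and is $L$-Lipschitz by the Cauchy--Schwarz inequality. This gives the first bound.

Given any values of $x_n$ and $\varepsilon$, the formulas \eqref{inverse} produce $y_n,x_{n-1},y_{n-1},\ldots,x_1,y_1$ in turn. The result is the unique state $\Psi(x_n,\varepsilon)$ with that last position and those errors. The map $\Psi$ is built from finitely many linear operations and applications of $v_d$, so it has a Lipschitz constant $C(n,T,M)$ for the maximum norm on its arguments. Since $\Psi(x_n,0)\in\Gamma^*$,
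\[
\dist(Q,\Gamma^*)\le\bigl|\Psi(x_n,\varepsilon(Q))-\Psi(x_n,0)\bigr|
\le C\,\mathcal E(Q).\qedhere
\]
\end{proof}

The two lemmas give \eqref{exp} with $K=CL$. \hfill$\blacksquare$

\subsection{Proof of item 2)}

Since $\sqrt{2+T^2}<2+T$ and $\sqrt{1+M^2}<\max\{2,1+M\}$, we have $L<\max\{2+T,1+M\}$. Lemma \ref{compare} and \eqref{threshold} therefore give $(1+T)\mathcal E_0<Tm$. By \eqref{inverse} and Lemma \ref{decay},
\[
x_{i-1}-x_i=Tv_d(x_i)+T\varepsilon_{i1}+\varepsilon_{i2}
\ge Tm-(1+T)\mathcal E_0>0
\]
throughout $I$. \hfill$\blacksquare$

\subsection{Proof of item 3)}

By \eqref{inverse} and Lemma \ref{decay}, every velocity satisfies $|y_i|\le Y:=\sup|v_d|+\mathcal E_0$. Hence \eqref{feedback} gives
\[
|u_i|\le\max\{MY+\mathcal E_0,\ (2Y+\mathcal E_0)/T\}
\]
throughout $I$. This completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\begin{rem}
In \cite{ATZ} the spacing error is also written for $i=1$, with $x_0$ unspecified. One may read $x_0(t)$ as a prescribed $C^1$ motion, put $y_0=\dot x_0$ and $\varepsilon_{12}=x_0-x_1-Ty_1$, and include $|\varepsilon_{12}|$ in the maximum $\mathcal E$. Lemma \ref{decay} and the bound $\dist(Q,\Gamma^*)\le C\mathcal E$ are unchanged, so $\dist(Q(t),\Gamma^*)\le C\mathcal E_0e^{-(t-t_0)}$. The proof of item 3) applies if $y_0$ is bounded. Condition \eqref{threshold} does not involve $x_0$, and the proof of item 2) applies, now also to $i=1$, once we add $|\varepsilon_{12}(t_0)|<Tm/(1+T)$.
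\end{rem}

\section{Discussion}
\label{sec:discussion}

The feedback \eqref{feedback} is discontinuous, so the meaning of a trajectory matters. No notion of solution is named in \cite{ATZ}. The proof there starts from a given motion along which the active errors satisfy $\dot\xi=-\xi$, and Definition \ref{def:trajectory} asks for the closed-loop equations only almost everywhere. One might hope to prove also that trajectories always exist, or to cover Filippov solutions, which can slide along the switching set using averages of the two inputs. Filippov solutions exist locally for every measurable, locally bounded vector field \cite[Proposition 3]{Cortes}.

The following examples, which are not used in the proof, rule out both extensions even when $M<1/T$. They rest on the conflict between constant headway and spatial velocity tracking pointed out in \cite{BJ}. The travel time integral in the second example is taken from the proof of \cite[Proposition 1]{BJ}.

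\begin{exmp}
Let $n=2$, and consider a speed drop with $v_d(x)=v_0>0$ for $x\le0$ and $v_d(x)<v_0$ for $x>0$. Start at the point $(0,-Tv_0,v_0,v_0)$ of $\Gamma^*$. A motion of \eqref{plant} that remained on $\Gamma^*$ would, for a short time, have $x_2<0$, hence $y_2=v_0$ and $x_1=x_2+Tv_0$. Then $y_1=v_0$ while $x_1>0$, which contradicts $y_1=v_d(x_1)$. By Lemma \ref{decay}, no trajectory starts at this point. The Filippov solutions that start there leave $\Gamma^*$, so stability fails for them.
\end{exmp}

\begin{exmp}
Let $n=2$, $T=1$, and $v_d(x)=2+\frac12\sin x$. Suppose that a motion of \eqref{plant}, under any inputs, approaches $\Gamma^*$ as $t\to\infty$. By Lemma \ref{compare}, its errors tend to zero. Put
\[
h(t)=\int_{x_2(t)}^{x_1(t)}\frac{dz}{v_d(z)},\qquad
\tau(x)=\int_x^{x+v_d(x)}\frac{dz}{v_d(z)}.
\]
Then $\dot h=\varepsilon_{11}/v_d(x_1)-\varepsilon_{21}/v_d(x_2)\to0$. Also $h-\tau(x_2)\to0$, because $x_1-x_2-v_d(x_2)=\varepsilon_{21}+\varepsilon_{22}$. Eventually $y_2\ge1$, so for large $k$ vehicle $2$ travels from $\pi/2+2k\pi$ to $3\pi/2+2k\pi$ in time at most $\pi$. The change of $h$ during this passage tends to zero. As $\tau$ is $2\pi$-periodic, it follows that $\tau(\pi/2)=\tau(3\pi/2)$. However, $v_d$ is largest at $\pi/2$ and smallest at $3\pi/2$, so $\tau(\pi/2)>1>\tau(3\pi/2)$, a contradiction.

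The closed-loop field has at most linear growth in this example, so its Filippov solutions extend to $[t_0,\infty)$. None of them approaches $\Gamma^*$.
\end{exmp}

The theorem of \cite{ATZ} must therefore be read as it is here, as a statement about motions that satisfy the closed-loop equations. This limitation belongs to the theorem itself, and no other proof can remove it.

\section{Conclusion}
\label{sec:conclusion}

The theorem of \cite{ATZ} follows from two observations. The largest error satisfies $\dot{\mathcal E}=-\mathcal E$ however the feedback switches, and the errors together with the position of the last vehicle form a bi-Lipschitz coordinate system. Along Carath\'eodory trajectories this gives exponential stability for every Lipschitz profile, the original non-collision condition for profiles with a positive lower bound, and bounded inputs for bounded profiles. Error bounds and non-collision conditions for sliding motions require a separate analysis, which we leave for future work.

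\end{document}
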